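# RAPIDLY SWITCHED BOUNDARY DATA FOR SCALAR CONSERVATION LAWS: A SHARP BANG-BANG PRINCIPLE AND HOMOGENIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study scalar balance laws on smooth bounded domains in any dimension, with a $C^2$ flux $f$ that need not be convex and with rapidly switched Dirichlet data. We prove that the entropy solutions generated by two boundary values $a<b$ are dense, in $C([0,T];L^1)$, in those generated by all data with values in $[a,b]$, provided that $f'$ is not a nonzero constant on any subinterval of $[a,b]$. In the absence of a source term, this condition is also necessary for density to hold for all initial data. Under the stronger assumption that no directional component of $f$ is affine on an interval, we identify the limits of the boundary condition itself. Every sequence of data has a subsequence that generates a monotone nonlinear boundary law. Stationary data that are ergodic along the tangent planes of the boundary homogenize, in the mean, to a deterministic law. In general this law is not a Dirichlet condition, and it depends on the order in which the boundary values are applied.

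**Key words.** optimal control; scalar conservation law; switched boundary data; bang-bang principle; relaxation; homogenization

**AMS subject classifications.** 49J30; 49J45; 35L65; 35B27

## 1. Introduction

This paper is about what can be achieved by switching the boundary data of a conservation law. A typical objective is

$$J(y):=\int_\Omega\psi(y(T,x),y_d(x))\,dx,\tag{1.1}$$

with $\psi$ continuous and $y_d$ bounded. The state $y=y(u)$ is the entropy solution of

$$\begin{aligned}y_t+\operatorname{div}f(y)&=g(t,x,y)&&\text{in }(0,T)\times\Omega,&&(1.2\text a)\\ y(0,\cdot)&=y_0&&\text{in }\Omega,&&(1.2\text b)\\ y&=u&&\text{on }\Sigma:=(0,T)\times\partial\Omega.&&(1.2\text c)\end{aligned}$$

Here $\Omega\subset\mathbb R^d$ is smooth and bounded, and (1.2c) has the meaning given by Bardos, le Roux and Nédélec [4]. We call $u$ an *on/off datum* if there are finitely many switching times $0=t_0<\dots<t_N=T$ and a finite measurable partition $(P_i)$ of $\partial\Omega$ such that $u$ equals $a$ or $b$ on each set $(t_j,t_{j+1})\times P_i$.

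For $d=1$ and uniformly convex $f$, Pfaff and Ulbrich [19] proved, under nondegeneracy conditions, that (1.1) is differentiable with respect to the switching times, and they gave an adjoint formula for the gradient. See [5] for recent progress on systems. Such a calculus works with a fixed number of switches. We ask what happens when this number is allowed to grow. Can switching between two values do as well as arbitrary boundary data? Which boundary condition does a rapidly switched datum impose?

For ordinary differential equations, and for semilinear hyperbolic systems with distributed switching, one replaces the modes by their time fractions, optimizes, and rounds [12, 21]. For boundary switching, as modeled in [13], this fails in the strong topology already for linear transport, which carries the oscillations into the domain. For $d=1$ and convex $f$ the oscillations are damped, and the state depends continuously on the weak limit of the prescribed boundary flux [1, 7]. That fact rests on the variational structure of the convex problem. Example 1 below shows that for a cubic flux the limit is not determined by the time fractions at all.

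We prove the following.

* The bang-bang principle holds in every dimension if $f'$ is not a nonzero constant on any subinterval of $[a,b]$. For $g=0$ this condition is sharp (Theorem 3.3). Nothing is assumed about the regularity or the shocks of the target state.
* Suppose that no directional component of $f$ is affine on an interval. Then stationary data that are ergodic along the tangent planes homogenize to a condition $f(y)\cdot n=\Phi(t,x,y)$, with $\Phi$ nondecreasing in $y$ (Theorem 3.5). Arbitrary sequences of data lead, along subsequences, to conditions of the same form. For $d=1$ we characterize these limits by means of periodic signals (Theorem 3.6).
* Under the same assumption, and for piecewise monotone normal flux, we decide when the homogenized condition is always of Dirichlet type (Theorem 3.7).

Monotone boundary laws were studied by Andreianov and Sbihi [3] and, for one-dimensional Hamilton–Jacobi equations, by Guerand [11]. We use their description by sets of admissible traces, which goes back to the germs of [2]. The closest homogenization results concern periodic traffic lights in one dimension, for unimodal fluxes [6, 9]. For elliptic equations, oscillating Dirichlet data homogenize to Dirichlet data [8, 10]. To our knowledge, neither the bang-bang principle nor the homogenization of (1.2c) was known for general nonconvex fluxes or for $d\ge2$.

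The proofs need no corrector and no variational formula. We measure the rates $m^+(k)$ and $m^-(k)$ at which the boundary creates mass above and below a constant state $k$. The key step shows that these rates cannot both be positive. It is similar in spirit to the cancellation of opposite discrepancies in coupled particle systems [20], but here it follows from the existence of strong traces.

Section 2 collects the known results that we use. The theorems are stated in §3 and proved in §4.

## 2. The initial-boundary value problem

### 2.1. Entropy solutions and their traces

Subintervals are always understood to have positive length. Assumption (A1) is in force throughout. The other two are used only where stated.

**(A1)** $I\supset[a,b]$ is a compact interval, and all initial and boundary data are measurable with values in $I$. The functions $f$ and $g$ are $C^2$, and $g(\cdot,\min I)\ge0\ge g(\cdot,\max I)$.

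**(A2)** There is no subinterval of $[a,b]$ on which $f'$ is constant and nonzero.

**(A3)** For every $\zeta\in\mathbb R^d\setminus\{0\}$, the function $\zeta\cdot f$ is affine on no subinterval of $I$.

For a source of linear growth, the sign condition in (A1) can be arranged by enlarging $I$ and cutting off $g$ outside the range of the solutions.

Let $L:=\max_I|f'|$ and $s_\pm:=\max(\pm s,0)$, and let $\Pi_J$ be the projection onto an interval $J$. With the outer normal $n$, put $h(k):=f(k)\cdot n(x)$; the dependence on $x$ is suppressed. The entropy $(y-k)_\pm$ has the flux
$$q^\pm(y,k):=\pm\mathbb 1_{\{\pm(y-k)>0\}}(f(y)-f(k)).$$
Its inward normal component is

$$H^+(y,k):=\mathbb 1_{\{y>k\}}(h(k)-h(y)),\qquad H^-(y,k):=H^+(k,y).$$

We write $H:=H^++H^-$ and

$$\Delta(y,k):=\sum_\pm\max_{l\in I}|H^\pm(y,l)-H^\pm(k,l)|\le2L|y-k|.$$

Note that $\Delta(y,k)=0$ exactly if $h$ is constant between $y$ and $k$. We often use the following observation:

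$$\Psi\text{ nondecreasing},\ \ \Psi(\tau)=h(\tau)\quad\Longrightarrow\quad H^\pm(\tau,k)\le(h(k)-\Psi(k))_\pm .\tag{2.1}$$

An *entropy solution* is an $I$-valued function that satisfies Kružkov's inequalities [14] for (1.2a)–(1.2b), with test functions vanishing near $\Sigma$.

A bounded function $z$ on an open subset of $\mathbb R^N$ is a *quasi-solution* for a continuous flux $F$ if, for every $k$, the distribution $\operatorname{div}[\operatorname{sgn}(z-k)(F(z)-F(k))]$ is a measure of finite mass on bounded sets. Entropy solutions are quasi-solutions for $F(y)=(y,f(y))$, with uniform bounds on these masses. The same holds for their truncations $\Pi_Jy$, because the Kružkov entropies of $\Pi_Jy$ are linear combinations of those of $y$, up to constants. It also holds for $L^1_{\rm loc}$-limits of such truncations.

We need two theorems of Panov. The first extends Vasseur's trace theorem [22].

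**Proposition 2.1** ([17, 18]).

(i) *For every $I$-valued quasi-solution $y$ on $(0,T)\times\Omega$ with flux $(y,f(y))$ there is a* trace *$\tau\in L^\infty(\Sigma;I)$ such that*
$$\operatorname*{ess\,lim}_{r\to0+}\int_\Sigma\Delta\big(y(t,x-rn),\tau(t,x)\big)=0 .$$
*If, for a.e. $x$, $h$ is constant on no subinterval of an interval containing the values of $y$, then $\tau$ can be taken as the strong $L^1$-trace of $y$.*

(ii) *Suppose that, for every $\xi\ne0$, $\xi\cdot F$ is constant on no subinterval of a compact interval $J$. Then every sequence of $J$-valued quasi-solutions whose measures are locally uniformly bounded is precompact in $L^1_{\rm loc}$.*

In particular, under (A3) the set of entropy solutions is precompact in $L^1$.

### 2.2. Well-posedness and stability

Let $y,\hat y$ be entropy solutions with sources $g,\hat g$ and traces $\tau,\hat\tau$. Kružkov's doubling of variables and Proposition 2.1(i) give, for Lipschitz $\varphi\ge0$,

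$$\begin{aligned}\Big[\int_\Omega(y-\hat y)_\pm\varphi\Big]_s^t\le{}&\int_s^t\!\!\int_\Omega\Big((y-\hat y)_\pm\varphi_t+q^\pm(y,\hat y)\cdot\nabla\varphi+|g(\cdot,y)-\hat g(\cdot,\hat y)|\varphi\Big)\\&+\int_s^t\!\!\int_{\partial\Omega}H^\pm(\tau,\hat\tau)\varphi .\end{aligned}\tag{2.2}$$

The Godunov flux is $G(y,u):=\max_{[u,y]}h$ for $u\le y$ and $G(y,u):=\min_{[y,u]}h$ for $y\le u$. It is nondecreasing in $y$, nonincreasing in $u$, and $L$-Lipschitz in each variable. Condition (1.2c) means

$$h(\tau)=G(\tau,u)\quad\text{a.e. on }\Sigma.\tag{2.3}$$

By Proposition 2.1(i), this is equivalent to Otto's weak formulation. Hence (1.2) has a unique solution $y(u)\in C([0,T];L^1(\Omega))$, see [15, 16]. Every entropy solution is of this form, with $u=\tau$.

For solutions with data $u,\hat u$, (2.1) gives $H^\pm(\tau,\hat\tau)\le L(u-\hat u)_\pm$. Thus (2.2) yields propagation with speed at most $L$, Lipschitz dependence on $(y_0,u)$ in $L^1$, and, for $g=0$, the comparison principle. By the finite speed of propagation, these facts also hold locally on a half-space.

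We write $S_u(t,s)$ for the solution operator from time $s$ to time $t$ with datum $u$ and **without source**.

## 3. Relaxation of switched boundary data

We first show that the effect of a switched datum cannot be found by averaging.

**Example 1.** Let $f(y)=y^3-3y$ and $I=[-3,3]$, and consider the half-line $x>0$ with $g=0$. Let $u$ run periodically through the values $-3,0,3$, each for one unit of time. The values $f(\pm3)=\pm18$ are the extrema of $f$ on $I$. By (2.3), the flux $f(y(t,0+))$ therefore equals $\pm18$ while $u=\pm3$.

The solution with initial value $3$ and datum $-3$ begins with a shock of speed $15/4$. By comparison, every solution equals $-3$ on $(0,15/4)$ at the end of a phase $u=-3$. Since $f'\ge-3$, the boundary sees only this constant state during the next phase $u=0$. In that phase the trace is the sonic value $-1$, and the flux is $f(-1)=2$.

So the mean flux into the domain is $2/3$, whatever the initial data. By symmetry, the order $3,0,-3$ gives the mean flux $-2/3$. The two families $u(t/\varepsilon)$ have the same Young measure, but they pump mass in opposite directions. Alternating between $-3$ and $3$ alone gives mean flux zero, as for an impermeable wall.

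### 3.1. Definitions and the cell problem

**Definition 3.1** (Boundary laws). *A* boundary law *is a function $\Phi(\sigma,k)$ that is measurable in $\sigma\in\Sigma$, and continuous and nondecreasing in $k\in I$. A sequence $(u_j)$* generates *$\Phi$ if, for every $y_0$, the states $y(u_j)$ converge in $C([0,T];L^1(\Omega))$ to an entropy solution whose trace satisfies*

$$h(\tau)=\Phi(\cdot,\tau)\quad\text{a.e. on }\Sigma.\tag{3.1}$$

By (2.1) and (2.2), there is at most one such solution for each $y_0$.

Fix a unit vector $n$, the half-space $\Omega_n:=\{x\cdot n<0\}$, and $\Sigma_n:=\mathbb R\times n^\perp$. Let $v$ be a measurable stationary $I$-valued random field on $\Sigma_n$. Periodic data are included by giving them a uniformly distributed shift. Let $B$ be a unit cube in $n^\perp$ and $Z:=\{x-rn:x\in B,\ r>0\}$. For $k\in I$ define

$$M_v^\pm(t,k):=\mathbb E\int_Z(S_v(t,0)k-k)_\pm\,dx .$$

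**Lemma 3.2.** *The limits $m_v^\pm(k):=\lim_{t\to\infty}M^\pm_v(t,k)/t$ exist and are $3L$-Lipschitz in $k$. For jointly stationary $v,\hat v$ we have $|m_v^\pm-m^\pm_{\hat v}|\le L\,\mathbb E|v-\hat v|$. If $\tau_k$ is the trace of $S_v(\cdot,0)k$, then*

$$\Phi_v(k):=h(k)-m_v^+(k)+m_v^-(k)=\lim_{t\to\infty}\frac1t\,\mathbb E\int_0^t\!\!\int_Bh(\tau_k).\tag{3.2}$$

*Under (A3), $\Phi_v$ is nondecreasing.*

*Proof.* After taking expectations in (2.2), the tangential flux terms vanish by stationarity. So $\mathbb E\int_Z(w-\hat w)_\pm$ is nonincreasing for jointly stationary solutions that have the same datum and agree far from the boundary. Applying this to $S_v(\cdot,0)k$ and $S_v(\cdot,s)k$ gives
$$M_v^\pm(s+t,k)\le M_v^\pm(s,k)+M_v^\pm(t,k).$$
Since also $M_v^\pm(t,k)\le L|I|t$, the limits exist.

The dependence on $v$ follows from (2.2) in the same way. For two levels $k,k'$, the expected $L^1$-distance of the solutions on $Z\cap\{r<Lt\}$ is at most $2Lt|k-k'|$. This gives the Lipschitz bound.

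Identity (3.2) is the mass balance. Under (A3) the traces are strong, so $\tau_k$ and $h(\tau_k)=G(\tau_k,v)$ are nondecreasing in $k$. ∎

### 3.2. Main results

For given $y_0$ put $\mathcal R:=\{y(u):u\in L^\infty(\Sigma;[a,b])\}$.

**Theorem 3.3** (Bang-bang principle).

(i) *If (A2) holds, then for every $y_0$ the closure of $\{y(u):u\text{ is an on/off datum}\}$ in $C([0,T];L^1(\Omega))$ is $\mathcal R$.*

(ii) *If $g=0$ and (A2) fails, then for some constant $y_0$ the on/off states are not dense in $\mathcal R$, even in $L^1((0,T)\times\Omega)$.*

Condition (A2) allows fluxes such as $f(y)=cF(y)$, with a fixed vector $c$ and a nowhere affine scalar function $F$. For $d\ge2$ the entropy solutions of these equations do not form a precompact set.

**Corollary 3.4** (No relaxation gap). *Under (A2), the infimum of (1.1) over on/off data equals its infimum over $L^\infty(\Sigma;[a,b])$. Under (A3), the latter is attained.*

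We turn to oscillating data. Let $(\Theta_z)_{z\in\mathbb R^{1+d}}$ be a measurable, measure-preserving group action on a standard probability space $(X,\mathbb P)$. For a measurable $U:\Sigma\times X\to I$ put

$$u_\varepsilon(\sigma):=U(\sigma,\Theta_{\sigma/\varepsilon}\omega),\qquad v_\sigma(z):=U(\sigma,\Theta_z\omega)\quad(z\in\Sigma_{n(x)}),\tag{3.3}$$

where $\sigma=(t,x)\in\Sigma$ and $\omega\in X$.

**Theorem 3.5** (Homogenization). *Let (A3) hold, and let the field $v_\sigma$ be ergodic for a.e. $\sigma$. Then $\Phi(\sigma,k):=\Phi_{v_\sigma}(k)$ is a boundary law. For every $y_0$ there is a unique entropy solution $y$ satisfying (3.1), and*
$$\mathbb E\max_{0\le t\le T}\|y(u_\varepsilon)(t)-y(t)\|_{L^1(\Omega)}\to0\qquad(\varepsilon\to0).$$

The ergodicity assumption holds for ergodic signals that oscillate only in time, and for mixing fields. It holds for $\mathbb Z^{1+d}$-periodic fields if almost no boundary point has a rational normal direction. In Example 1, the homogenized conditions are $f(y(t,0+))=\pm2/3$.

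**Theorem 3.6** (Closure of the Dirichlet conditions). *Let (A3) hold.*

(i) *Every sequence of boundary data has a subsequence that generates a boundary law. The subsequence and the law can be chosen independently of $g$.*

(ii) *Let $d=1$ and let $K\subset I$ be compact. Let $\mathcal P_K(n)$ be the closure in $C(I)$ of the set of laws $\Phi_v$ of periodic $K$-valued signals. For $K$-valued data, the law in (i) can be chosen with $\Phi(t,x,\cdot)\in\mathcal P_K(n(x))$ a.e. Conversely, every boundary law with this property is generated by $K$-valued data.*

**Theorem 3.7** (When the limit is a Dirichlet condition). *Let (A3) hold and fix $n$.*

(i) *Suppose that, for some $\alpha\le\beta$ in $I$, the function $h$ decreases on $[\alpha,\beta]$ and increases on each remaining part of $I$. For ergodic $v$, define $\bar u\in[\alpha,\beta]$ by $h(\bar u)=\mathbb E\,h(\Pi_{[\alpha,\beta]}v)$. Then $h(\tau)=\Phi_v(\tau)$ is equivalent to $h(\tau)=G(\tau,\bar u)$.*

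(ii) *Suppose that $h$ has finitely many intervals of monotonicity and is not of this form. Then there is a two-valued time-periodic $v$ for which $h(\tau)=\Phi_v(\tau)$ is not equivalent to any condition $h(\tau)=G(\tau,\bar u)$.*

## 4. Proofs of the main results

We first develop estimates for the entropy flux just outside the boundary layer. In §4.2 we prove the cancellation property, and in §4.3 we apply it to stationary data. The lemmas are local and also hold on half-spaces, with compactly supported test functions.

### 4.1. Flux bounds

Let $\mathbb K:=I\cap\mathbb Q$. For small $r>0$ put

$$\chi_r(x):=\min\Big\{1,\Big(\frac{\operatorname{dist}(x,\mathbb R^d\setminus\Omega)}r-1\Big)_+\Big\},$$

$$F^\pm_r(y,k)(t,x):=\frac1r\int_r^{2r}H^\pm(y(t,x-\varrho n),k)\,d\varrho\qquad((t,x)\in\Sigma).$$

For Lipschitz $\varphi$ we have

$$\iint\varphi\,q^\pm(y,k)\cdot\nabla\chi_r=\int_\Sigma\varphi F_r^\pm(y,k)+O(r).\tag{4.1}$$

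Let $0\le\varphi\in C_c^1((0,T)\times\mathbb R^d)$. Use (2.2) with $\hat y=k$ and the test function $\varphi(1-\chi_r)$. Together with (2.1), this gives

$$\int_\Sigma\varphi F_r^\pm(y(u),k)\le\int_\Sigma\varphi\,(h(k)-G(k,u))_\pm+C_\varphi r.\tag{4.2}$$

**Definition 4.1.** *Nonnegative functions $m^\pm(\cdot,k)\in L^\infty(\Sigma)$, $k\in\mathbb K$, form a* flux bound *for a sequence $(y_j)$ of entropy solutions on $(s,T)\times\Omega$ if*
$$\limsup_{r\to0}\limsup_{j\to\infty}\int\varphi F_r^\pm(y_j,k)\le\int\varphi\,m^\pm(\cdot,k)$$
*for all $k\in\mathbb K$ and $0\le\varphi\in L^1((s,T)\times\partial\Omega)$. They form a flux bound for the data $(u_j)$ if this holds for every $s$, every source, and every sequence of solutions with these boundary data.*

Since $F_r^\pm$ is bounded, it suffices to test with smooth, compactly supported $\varphi$. We write $m:=m^++m^-$ and

$$\mathcal G(\sigma):=\{\tau\in I:H^\pm(\tau,k)\le m^\pm(\sigma,k)\text{ for both signs and all }k\in\mathbb K\},$$

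$$\Gamma(\sigma,k):=\max_{\tau\in\mathcal G(\sigma)}H(\tau,k).$$

Proposition 2.1(i) implies:

$$\text{if }y_j\to y\text{ in }L^1_{\rm loc},\text{ then the trace of }y\text{ lies in }\mathcal G(\sigma)\text{ for a.e. }\sigma.\tag{4.3}$$

In particular, under (A3), $\mathcal G(\sigma)$ is nonempty a.e. for a flux bound of a sequence of data. The next lemma needs no compactness.

**Lemma 4.2** (Stability). *Let $m^\pm$ be a flux bound for $(y_j)$ on $(0,T)$. Let $\bar y$ be an entropy solution with trace $\tau$, and with the same initial data and source as the $y_j$. Then*
$$\limsup_{j\to\infty}\max_t\|y_j(t)-\bar y(t)\|_{L^1}\le C\int_\Sigma\inf_{k\in\mathbb K}\big(m(\cdot,k)+\Delta(\tau,k)\big),$$
*where $C$ depends only on $g$ and $T$.*

*Proof.* Let $E_j(t):=\int|y_j-\bar y|(t)\chi_r$. By (2.2),
$$E_j(t)\le C\int_0^tE_j+\int_0^t\!\!\int_{\partial\Omega}\frac1r\int_r^{2r}H(y_j,\bar y)(s,x-\varrho n)\,d\varrho+Cr.$$
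Take a finite measurable partition $(A_i)$ of $\Sigma$ and levels $k_i\in\mathbb K$. Over $A_i$ we estimate
$$H(y_j,\bar y)\le H(y_j,k_i)+\Delta(\tau,k_i)+\Delta(\bar y,\tau).$$
The contribution of the last term tends to zero with $r$, by Proposition 2.1(i).

For the first term, use the flux bound with $\varphi$ the indicator function of $A_i\cap\{s<t\}$. The resulting estimate is uniform in $t$, because the integrands are bounded. Apply Gronwall's lemma, and let $j\to\infty$ and then $r\to0$. This gives the bound $C\sum_i\int_{A_i}(m(\cdot,k_i)+\Delta(\tau,k_i))$. Now minimize over partitions and levels. ∎

**Remark 4.3.** The proof uses $y_j$ only where $\chi_r>0$, and it can be localized to a cone of dependence. It therefore also gives continuity with respect to the domain. Let $\partial\Omega_j\to\partial\Omega$ locally as $C^1$ graphs, and let $u_j\to u$ in $L^1_{\rm loc}$ in the graph coordinates. Derive (4.2) on $\Omega_j$, using the cutoff $\chi_r$ of $\Omega$. This shows that $(h(k)-G(k,u))_\pm$ is a flux bound. It is continuous in $k$ and, by (2.3), vanishes at the trace of the solution on $\Omega$. Hence $S_{u_j}(t,s)k\to S_u(t,s)k$ in $L^1_{\rm loc}$.

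Estimate (4.2) ignores the cancellation that takes place inside the boundary layer. To capture it, we use the measures

$$D_\delta^\pm(u,k):=\frac1\delta\big(S_u(t,t-\delta)k-k\big)_\pm\,dt\,dx\quad\text{on }(\delta,T)\times\Omega .$$

They are supported within distance $L\delta$ of the boundary, and their densities are at most $|I|/\delta$. So their masses are bounded, and their weak limits as $\delta\to0$ have bounded densities on $\Sigma$.

**Lemma 4.4** (Restarting). *Let $y$ be a solution on $(s,T)$ with datum $u$, and let $0\le\varphi\in C_c^1((s,T)\times\mathbb R^d)$. For small $\delta$ and $r$ with $L\delta\le r$,*
$$\int_\Sigma\varphi F_r^\pm(y,k)\le\langle D_\delta^\pm(u,k),\varphi\rangle+C_\varphi r .$$

*Proof.* Fix $\vartheta\in[0,\delta)$ and put $t_i:=\vartheta+i\delta$. Let $w(t):=S_u(t,t_i)k$ on $[t_i,t_{i+1})$. Apply (2.2) to $y$ and $w$ on each slab, with the test function $\varphi_r:=\varphi(1-\chi_r)$.

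The boundary term is nonpositive, because $y$ and $w$ have the same datum. Also, $w=k$ on the support of $\nabla\chi_r$. Summing over $i$ and using (4.1), we obtain
$$\int_\Sigma\varphi F_r^\pm(y,k)\le\sum_i\int_\Omega\big[(y(t_i)-k)_\pm-(y(t_i)-w(t_i-))_\pm\big]\varphi_r(t_i)+C_\varphi r.$$
The bracket is at most $(w(t_i-)-k)_\pm$. Averaging over $\vartheta$ proves the claim. ∎

### 4.2. Cancellation

**Lemma 4.5.** *Let $m^\pm$ be a flux bound for $(u_j)$, let $k\in\mathbb K$, and put $y_j:=S_{u_j}(\cdot,s)k$. Let $J$ be a compact interval that is a neighborhood of $k$ in $I$. Suppose that $h$ is constant on no subinterval of $J$, and that $(\Pi_Jy_j)$ is precompact in $L^1_{\rm loc}$. Then, for $0\le\varphi\in C^1_c(\mathbb R^d)$ and $t>s$,*

$$\limsup_{j\to\infty}\int_\Omega|y_j(t)-k|\varphi\le\int_s^t\!\!\int_{\partial\Omega}\max(m^+,m^-)(\cdot,k)\,\varphi+C_\varphi(t-s)^2.\tag{4.4}$$

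*Under (A3), the hypotheses hold with $J=I$, and $\max(m^+,m^-)$ can be replaced by $\Gamma$.*

*Proof.* Up to time $t$, we have $y_j=k$ at distance more than $L(t-s)$ from the boundary. So (2.2) with the test function $\varphi\chi_r$ gives
$$\int_\Omega|y_j(t)-k|\varphi\le\int_s^t\!\!\int_{\partial\Omega}\varphi\,(F_r^++F_r^-)(y_j,k)+C_\varphi(t-s)^2+C_\varphi r.$$
Choose a subsequence that realizes the upper limit and along which $\Pi_Jy_j\to z$. Pass to weak-$*$ limits of $F_r^\pm(y_j,k)$, first in $j$ and then along a sequence $r\to0$. The limits $F^\pm$ satisfy $F^\pm\le m^\pm(\cdot,k)$.

Since $J$ is a neighborhood of $k$ in $I$,
$$|H^\pm(y,k)|\le C(\Pi_Jy-k)_\pm\qquad(y\in I).$$
The quasi-solution $z$ has a strong trace $\zeta$ by Proposition 2.1(i). Hence $|F^\pm|\le C(\zeta-k)_\pm$. At almost every point one of $F^+,F^-$ therefore vanishes, and $F^++F^-\le\max(m^+,m^-)$. This proves (4.4).

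If $J=I$, then $F^++F^-=H(\zeta,k)$, and $\zeta\in\mathcal G$ a.e. by (4.3). ∎

**Lemma 4.6.** *Let (A3) hold and let $m^\pm$ be a flux bound for $(u_j)$. Suppose that, for a.e. $\sigma$, we have $m\le\Gamma$ on $\mathbb K$ and $\Phi:=h-m^++m^-$ is nondecreasing on $\mathbb K$. Then $\Phi$ extends to a boundary law, which is generated by $(u_j)$. Moreover, $m^\pm=(h-\Phi)_\pm$, $\mathcal G=\{\Phi=h\}$, and for all $k\in I$*

$$(h-\Phi)_\pm(k)=\max_{\tau\in\mathcal G}\big(H^\pm(\tau,k)\big)_+,\qquad|h-\Phi|(k)=\max_{\tau\in\mathcal G}H(\tau,k).\tag{4.5}$$

*Proof.* At most one of $H^\pm(\tau,k)$ is nonzero. Hence
$$m^++m^-\le\Gamma\le\max(m^+,m^-).$$
It follows that $m^+m^-=0$ and $m=\Gamma$. If $m^+(k)>0$, then $m^-(k)=0$, so a maximizer $\tau$ in the definition of $\Gamma$ satisfies $H^+(\tau,k)=m^+(k)$. The case $m^-(k)>0$ is symmetric. This proves (4.5) on $\mathbb K$. The right-hand sides are Lipschitz in $k$, so $m^\pm$ and $\Phi$ extend continuously to $I$.

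Next we show that $h$ is nondecreasing on $\mathcal G$. Suppose that $\tau_1<\tau_2$ lie in $\mathcal G$ and $h(\tau_1)>h(\tau_2)$. Choose a rational $k\in(\tau_1,\tau_2)$ with $h(\tau_2)<h(k)<h(\tau_1)$. Then
$$m^+(k)\ge H^+(\tau_2,k)>0,\qquad m^-(k)\ge H^-(\tau_1,k)>0,$$
which contradicts $m^+m^-=0$. Now (4.5) gives $\Phi=h$ on $\mathcal G$. The inclusion $\{\Phi=h\}\subset\mathcal G$ is (2.1).

By compactness, $(y(u_j))$ has a limit point $\bar y$ in $L^1$, which is an entropy solution. By (4.3), its trace satisfies (3.1), and so $m(\cdot,\tau)=0$. Lemma 4.2 shows that the whole sequence converges to $\bar y$ in $C([0,T];L^1)$. ∎

### 4.3. Stationary data

The next lemma uses neither (A2) nor (A3).

**Lemma 4.7** (Averaging). *Let $u_\varepsilon$ be given by (3.3), with $v_\sigma$ ergodic for a.e. $\sigma$. Fix $R>0$ and $k\in I$. Then $M^\pm_{v_\sigma}(R,k)$ is measurable in $\sigma$, and for $\varphi\in C_c^1((0,T)\times\mathbb R^d)$*

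$$\langle D^\pm_{R\varepsilon}(u_\varepsilon,k),\varphi\rangle\to\int_\Sigma\frac{M^\pm_{v_\sigma}(R,k)}R\,\varphi(\sigma)\,d\sigma\quad\text{in }L^1(\mathbb P).\tag{4.6}$$

*Every sequence $\varepsilon_j\to0$ has a subsequence along which, almost surely, $m^\pm_{v_\sigma}(k)$ is a flux bound for $(u_{\varepsilon_j})$.*

*Proof.* Choose a radial function $0\le\kappa\in C_c^1(\mathbb R^{1+d})$ with integral one over every hyperplane through the origin. For $N\ge1$ set
$$A_{\varepsilon,N}(\sigma):=(N\varepsilon)^{-d}\Big\langle D^\pm_{R\varepsilon}(u_\varepsilon,k),\,\kappa\Big(\frac{\cdot-\sigma}{N\varepsilon}\Big)\Big\rangle .$$
These functions are uniformly bounded.

Let $\sigma$ be a Lebesgue point of $\sigma\mapsto U(\sigma,\cdot)\in L^1(\mathbb P)$ at which $v_\sigma$ is ergodic. Rescale space and time around $\sigma$ by $1/\varepsilon$. Replace $\omega$ by $\Theta_{-\sigma/\varepsilon}\omega$, which does not change distributions. The domains converge locally to $\Omega_{n(x)}$, and the rescaled datum is $U(\sigma+\varepsilon z,\Theta_z\omega)$. In graph coordinates it converges to $v_\sigma$ in $L^1(\mathbb P;L^1_{\rm loc})$. Here we use the Lebesgue point property and the strong continuity of the action on $L^1(\mathbb P)$.

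By Remark 4.3 and dominated convergence, the rescaled measures converge locally, in probability, to
$$R^{-1}\big(S_{v_\sigma}(t,t-R)k-k\big)_\pm\,dt\,dx .$$
This random measure is stationary and ergodic under $\Sigma_{n(x)}$. It is supported in a strip of width $LR$, and its mean mass per unit boundary measure is $M^\pm_{v_\sigma}(R,k)/R$. The mean ergodic theorem gives
$$\lim_{N\to\infty}\limsup_{\varepsilon\to0}\mathbb E\big|A_{\varepsilon,N}(\sigma)-M^\pm_{v_\sigma}(R,k)/R\big|=0.$$
In particular, the limit is measurable in $\sigma$.

By Fubini's theorem, $\int_\Sigma\varphi A_{\varepsilon,N}=\langle D^\pm_{R\varepsilon},\varphi_{\varepsilon,N}\rangle$, where
$$\varphi_{\varepsilon,N}(z):=(N\varepsilon)^{-d}\int_\Sigma\varphi(\sigma)\,\kappa\Big(\frac{z-\sigma}{N\varepsilon}\Big)d\sigma .$$
On the support of $D^\pm_{R\varepsilon}$ we have $\varphi_{\varepsilon,N}=\varphi+O(R/N)+o(1)$ uniformly as $\varepsilon\to0$. This proves (4.6).

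Along a subsequence, (4.6) holds almost surely for all $R\in\mathbb N$, all $k\in\mathbb K$ and a countable dense family of test functions. It then holds for all test functions, since the masses are bounded. By Lemma 4.4, $M^\pm_{v_\sigma}(R,k)/R$ is a flux bound for each $R$. Let $R\to\infty$. ∎

**Lemma 4.8.** *Let $v$ be ergodic on $\Sigma_n$, let $k\in\mathbb K$, and put $y_\varepsilon:=S_{v(\cdot/\varepsilon)}(\cdot,0)k$.*

(i) *Under (A3), $m_v^+(k)+m_v^-(k)\le\Gamma(k)$, where $\Gamma$ is formed from $m_v^\pm$.*

(ii) *Suppose that $k$ has a compact interval $J$ as a neighborhood in $I$ on which $h'\neq0$, and that $(\Pi_Jy_\varepsilon)_{\varepsilon}$ is almost surely precompact in $L^1_{\rm loc}$. Then $m_v^+(k)\,m_v^-(k)=0$.*

*Proof.* Lemma 4.7 applies on the half-space to the data $v(\cdot/\varepsilon)$. So the constants $m_v^\pm$ form, almost surely, a flux bound along some sequence $\varepsilon_j\to0$.

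Choose $\varphi\ge0$ independent of the normal variable near $n^\perp$, with $\int_{n^\perp}\varphi=1$. For small $t$, scaling gives
$$\mathbb E\int|y_\varepsilon(t)-k|\varphi=\varepsilon\,(M_v^++M_v^-)(t/\varepsilon,k)\longrightarrow t\,(m_v^++m_v^-)(k).$$
By Lemma 4.5 and Fatou's lemma, the limit is at most $t\,\Gamma(k)+Ct^2$ in case (i), and at most $t\max(m_v^+,m_v^-)(k)+Ct^2$ in case (ii). Divide by $t$ and let $t\to0$. ∎

Under (A3), Lemmas 3.2, 4.6 and 4.8 show that every ergodic cell law satisfies $m_v^\pm=(h-\Phi_v)_\pm$ and (4.5), with $\mathcal G=\{\Phi_v=h\}$.

### 4.4. The limit boundary laws

*Proof of Theorem 3.5.* By Lemma 4.7, every sequence $\varepsilon_j\to0$ has a subsequence along which $m^\pm_{v_\sigma}$ is almost surely a flux bound. Lemmas 3.2 and 4.8(i) verify the hypotheses of Lemma 4.6. So the subsequence almost surely generates $\Phi$. The limit state is unique and deterministic, and the errors are bounded. Hence the whole family converges in the mean. ∎

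*Proof of Theorem 3.6.* (i) Choose a subsequence along which $D^\pm_{1/l}(u_j,k)$ converges weakly for all $l\in\mathbb N$ and $k\in\mathbb K$. Along a sequence $\delta=1/l\to0$, these limits converge in turn to measures on $\Sigma$ with bounded densities $m^\pm(\cdot,k)$. This construction does not involve $g$. By Lemma 4.4, $m^\pm$ is a flux bound.

Apply Lemma 4.5 on $(t-\delta,t)$ with the test function $\varphi(t,\cdot)$. Divide by $\delta$ and integrate over $t$, using Fatou's lemma. Letting $\delta\to0$ gives $m\le\Gamma$ a.e.

Let $\tau_{k,t}$ be the trace of $S_{u_j}(\cdot,t-\delta)k$. The mass balance reads
$$\langle(D_\delta^+-D_\delta^-)(u_j,k),\varphi\rangle=\int\frac1\delta\int_{t-\delta}^t\int_{\partial\Omega}\big(h(k)-G(\tau_{k,t},u_j)(s,x)\big)\varphi(t,x)\,dx\,ds\,dt+O(\delta).$$
Since $\tau_{k,t}$ is nondecreasing in $k$, so is $h-m^++m^-$. Lemma 4.6 now applies.

(ii) Fix an endpoint $x$ of $\Omega$. By a diagonal argument, $D^\pm_{\delta_l}(u_{j_l},k)$ converges weakly to $m^\pm(\cdot,k)$ for all $k\in\mathbb K$, for suitable $\delta_l\to0$ and $j_l$. Let $t_0$ be a common Lebesgue point of the functions $m(\cdot,x,k)$, $k\in\mathbb K$, at which (4.5) holds. We work at $\sigma=(t_0,x)$.

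Take $\eta>0$ and $\tau_1,\dots,\tau_p\in\mathcal G$. Choose $k_i\in\mathbb K$ with $|k_i-\tau_i|\le\eta/p$, so that $\sum_im(k_i)\le C\eta$. Averaging near $t_0$, we find a datum $u=u_{j_l}$, a length $\delta=\delta_l$ and a time $t$ such that, in the boundary layer at $x$,
$$\sum_i\|S_u(t,t-\delta)k_i-k_i\|_{L^1}\le C\eta\delta .$$
Let $v$ be the periodic extension of $u(\cdot,x)|_{(t-\delta,t)}$. By $L^1$-contraction, each period adds at most $C\eta\delta$ to the distance from $k_i$. Thus $|\Phi_v(\tau_i)-h(\tau_i)|\le C\eta$. The Arzelà–Ascoli theorem yields $\Psi\in\mathcal P_K(n)$ with $\Psi=h$ on $\mathcal G$.

Every $\Psi\in\mathcal P_K(n)$ inherits the following property from (4.5):

$$\text{for each }k\text{ there is }\tau'\text{ with }\Psi(\tau')=h(\tau')\text{ and }|h-\Psi|(k)=H(\tau',k).\tag{4.7}$$

For our $\Psi$, the function $h$ is nondecreasing on $\mathcal G\cup\{\tau'\}$. So (4.5) gives $\Phi(\tau')=h(\tau')$, and (2.1) gives $|h-\Psi|\le|h-\Phi|$. On the other hand, (4.5) and (2.1) give $(h-\Phi)_\pm\le(h-\Psi)_\pm$. Hence $\Phi(\sigma,\cdot)=\Psi\in\mathcal P_K(n)$.

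For the converse, note that $\Phi_v$ is unchanged when $v$ is rescaled in time. By Lemma 3.2, countably many $1$-periodic signals therefore give a dense subset of $\mathcal P_K(n)$. For each $l$, choose one of them, $v^l_\sigma$, measurably in $\sigma$ and such that $|\Phi_{v^l_\sigma}-\Phi(\sigma,\cdot)|\le1/l$.

Using (4.6), choose $R$ large, then $\varepsilon$ small, and then a realization. A diagonal argument produces $K$-valued data $u_l$ and lengths $\delta_l\to0$ with $D^\pm_{\delta_l}(u_l,k)\rightharpoonup(h-\Phi)_\pm(\cdot,k)$ for all $k\in\mathbb K$. By Lemma 4.4 this limit is a flux bound. By (4.7) and (2.1) it satisfies $m\le\Gamma$. Lemma 4.6 shows that $(u_l)$ generates $\Phi$. ∎

*Proof of Theorem 3.7.* (i) Write $\Pi:=\Pi_{[\alpha,\beta]}$. The definition of $G$ gives $G(y,u)=G(y,\Pi u)$ for all $y,u\in I$. So $v$ may be replaced by $\Pi v$. For $k\in[\alpha,\beta]$ the cell solution stays in $[\alpha,\beta]$, where $G(y,\Pi v)=h(\Pi v)$. By (3.2), $\Phi_v=h(\bar u)$ on $[\alpha,\beta]$.

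Let $\Phi_v(\tau)=h(\tau)$. If $\tau\in[\alpha,\beta]$, then $\tau=\bar u$. If $\tau>\beta$, then $h(\tau)\ge h(\bar u)$ by monotonicity of $\Phi_v$, so $h(\tau)=\max_{[\bar u,\tau]}h$. The case $\tau<\alpha$ is symmetric. Thus $\{\Phi_v=h\}\subset\{G(\cdot,\bar u)=h\}$. Since $h$ is nondecreasing on the larger set, (4.5) shows that the two sets coincide.

(ii) There are three consecutive intervals on which $h$ decreases, increases and decreases. Let $p_1<p_2$ be the points that separate them. Choose $a'<p_1$ and $b'>p_2$ in the outer intervals with $h(a')<h(b')$. Let $v$ alternate between $a'$ and $b'$ with equal durations.

For $y\in[a',p_1]$ we have $G(y,a')=h(a')$ and $G(y,b')=G(y,p_1)=h(p_1)$. So for $k\in[a',p_1]$, the solution with boundary values $a',p_1$ is also the solution with datum $v$. Hence $\Phi_v=\frac12(h(a')+h(p_1))$ on $[a',p_1]$. Likewise, $\Phi_v=\frac12(h(p_2)+h(b'))$ on $[p_2,b']$.

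Thus $\{\Phi_v=h\}$ contains two points near which $h$ is strictly decreasing. A set $\{G(\cdot,\bar u)=h\}$ contains no such point other than $\bar u$. ∎

### 4.5. The bang-bang principle

Write $z=(z_0,\dots,z_d)=(t,x)$. Let $X=(\mathbb R/\mathbb Z)^{1+d}$, with $\Theta_z$ the translation by $z$. For $0\le i\le d$ and $\theta\in[0,1]$ define

$$v_{i,\theta}(z):=\begin{cases}b,&\text{if }(z_i+\omega_i)\bmod1\in[0,\theta),\\a,&\text{otherwise.}\end{cases}$$

For $i=0$ this is pulse-width modulation in time. For $i\ge1$ it is a pattern of stripes. We call $i$ *admissible* for $n$ if $i=0$ or $e_i$ is not parallel to $n$. In that case $v_{i,\theta}$ is ergodic on $\Sigma_n$. We denote its rates by $m^\pm_{i,\theta}$ and their sum by $m_{i,\theta}$.

**Lemma 4.9.** *Fix $n$. Let $k\in\mathbb K\cap(a,b)$ satisfy $h'(k)\ne0$ and $f''(k)\ne0$. Then $m_{i,\theta}(k)=0$ for some admissible $i$ and some $\theta\in[0,1]$.*

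*Proof.* We first choose $i$ so that Lemma 4.8(ii) applies for every $\theta$. Put $r:=-x\cdot n$.

If $h''(k)\neq0$, take $i=0$. By uniqueness, $y_\varepsilon$ depends only on $(t,r)$, and it solves $y_t-h(y)_r=0$. Take a small interval $J$ around $k$ on which $h'h''\ne0$. Proposition 2.1(ii) shows that $(\Pi_Jy_\varepsilon)$ is precompact.

If $h''(k)=0$, choose $i\ge1$ with $f_i''(k)\ne0$. Then $i$ is admissible. On a small interval $J$ around $k$,

$$h'\neq0\quad\text{and}\quad f_i''h'-f_i'h''\ne0 .\tag{4.8}$$

The solution $y_\varepsilon$ depends only on $(t,x_i,r)$. In these coordinates it solves $y_t+f_i(y)_{x_i}-h(y)_r=0$. The datum is independent of time, so $L^1$-contraction gives, locally and uniformly in $\varepsilon$,
$$\|y_\varepsilon(t+s)-y_\varepsilon(t)\|_{L^1}\le Cs .$$
Hence $\partial_t\lambda(y_\varepsilon)$ is locally bounded in the space of measures for every Lipschitz function $\lambda$. Therefore the functions $\Pi_Jy_\varepsilon$ are quasi-solutions, with uniform bounds, for every flux $(\lambda,f_i,-h)$ with $\lambda\in C^1$.

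Choose $\lambda$ with nowhere differentiable derivative. Suppose that $c_0\lambda+c_1f_i+c_2h$ is constant on a subinterval of $J$. Then $c_0=0$ because $f\in C^2$, and $c_1=c_2=0$ by (4.8). So Proposition 2.1(ii) again gives precompactness.

In both cases Lemma 4.8(ii) gives $m^+_{i,\theta}(k)\,m^-_{i,\theta}(k)=0$ for all $\theta$. Both rates are continuous in $\theta$ by Lemma 3.2. The comparison principle gives $m^+_{i,0}(k)=0$ and $m^-_{i,1}(k)=0$. By the intermediate value theorem, the two rates agree for some $\theta$. Then both vanish. ∎

*Proof of Theorem 3.3.* (i) **Step 1: $\mathcal R$ is closed.** Let $y(u_j)\in\mathcal R$ converge to $y$, and let $\tau$ be the trace of $y$. For $k\ge b$ we have $G(k,u_j)\ge h(k)$. Passing to the limit in (4.2) gives $H^+(\tau,k)\le0$. In the same way, $H^-(\tau,k)\le0$ for $k\le a$. These inequalities say that (2.3) holds with $u=\Pi_{[a,b]}\tau$. So $y\in\mathcal R$.

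**Step 2: choice of a pattern at each boundary point.** Let $\bar y\in\mathcal R$ have the trace $\tau$, and let $\eta>0$. We claim that for a.e. $\sigma$ there are an admissible $i$, a rational $\theta\in[0,1]$ and a level $k\in\mathbb K$ such that

$$m_{i,\theta}(k)+\Delta(\tau(\sigma),k)<\eta.\tag{4.9}$$

By Lemma 3.2 the left side is continuous in $(\theta,k)$, so rationality need not be checked.

If $\tau\ge b$, then (2.3) implies $h(\tau)=G(\tau,b)$. The constant $\tau$ then solves the cell problem with datum $b$. We take $i=0$, $\theta=1$ and $k=\tau$. The case $\tau\le a$ is symmetric.

Let $a<\tau<b$. Let $\tau'$ be the largest point of $[\tau,b]$ such that $h$ is constant on $[\tau,\tau']$. Then $\Delta(\tau,\tau')=0$. If $\tau'=b$, take $i=0$, $\theta=1$ and $k=b$. Otherwise there are subintervals of $(a,b)$, arbitrarily close to $\tau'$, on which $h'\neq0$. On such an interval $f'\ne0$, so by (A2) it contains a rational $k$ with $f''(k)\ne0$. Lemma 4.9 gives (4.9).

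**Step 3: approximation.** Enumerate the triples $(i,\theta,k)$, and select at each $\sigma$ the first one with $i$ admissible that satisfies (4.9). By the measurability statement in Lemma 4.7, this selection is measurable. It defines $\{a,b\}$-valued data of the form (3.3), with $v_\sigma=v_{i(\sigma),\theta(\sigma)}$.

Lemmas 4.7 and 4.2 provide a realization and a sequence $\varepsilon_j\to0$ with
$$\limsup_{j\to\infty}\max_t\|y(u_{\varepsilon_j})(t)-\bar y(t)\|_{L^1}\le C|\Sigma|\,\eta .$$
On/off data are $L^1$-dense among measurable $\{a,b\}$-valued data, and $y(u)$ depends continuously on $u\in L^1(\Sigma)$. Since $\eta$ is arbitrary, (i) follows.

(ii) Let $f'\equiv c\ne0$ on $(\alpha,\beta)\subset[a,b]$. Fix $k\in(\alpha,\beta)$ and $0\le\lambda\in C_c^\infty(\alpha,\beta)$ with $\lambda(k)>0$. We claim that every entropy solution satisfies

$$\partial_t\lambda(y)+c\cdot\nabla\lambda(y)\le0.\tag{4.10}$$

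Locally, $y$ is an $L^1$-limit of $BV$ solutions of the Cauchy problem, so we may assume $y\in BV$. Since $(\lambda,c\lambda)$ is an entropy pair, the chain rule shows that the left side of (4.10) is concentrated on the jump set. Its density there is
$$(\lambda(y^+)-\lambda(y^-))\,\nu\cdot(1,c),$$
where the space-time normal $\nu$ points to the side of $y^+$. Kružkov's inequalities imply
$$\nu\cdot(1,f'(y^+))\le0\le\nu\cdot(1,f'(y^-)).$$
As $f'=c$ on the support of $\lambda$, both contributions to the density are nonpositive. This proves (4.10).

Take $y_0\equiv\alpha$ and an on/off datum. The normal flux
$$(c\cdot n)\lambda(y)=-\int\lambda''(l)H^+(y,l)\,dl$$
has the trace $(c\cdot n)\lambda(\tau)$. Where $c\cdot n<0$, the function $h$ is strictly decreasing on $(\alpha,\beta)$. There (2.3) excludes $\tau\in(\alpha,\beta)$, because $u\notin(\alpha,\beta)$. Integrating (4.10) gives $\lambda(y)=0$ a.e., and this property passes to $L^1$-limits.

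For the datum $u\equiv k$, however, (1.2) is linear transport with velocity $c$. Its solution equals $k$ on a set of positive measure. ∎

*Proof of Corollary 3.4.* The functional $J$ is continuous on $I$-valued states in $C([0,T];L^1)$, so the first assertion follows from Theorem 3.3(i). Under (A3), $\mathcal R$ is precompact by Theorem 3.6(i), and it is closed by Step 1 above. ∎

## 5. Conclusion and open questions

Under the sharp condition (A2), switching between two boundary values is as effective as using all intermediate values, in any dimension and for any shock structure. So optimizing over switching times and boundary patches loses nothing in the limit as their number grows. Under (A3), rapid switching imposes a monotone boundary law, which for stationary ergodic data is given by the cell formula (3.2). Example 1 shows that, for nonconvex flux, a rounding method that only matches time fractions can converge to the wrong state.

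The results give no convergence rate, and hence no bound on the number of switches needed for a given accuracy. We have not proved Theorems 3.5 and 3.6 without (A3), nor Theorem 3.6(ii) for $d\ge2$. All arguments rely on $L^1$-contraction, so systems require different methods.
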